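\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\boldsymbol}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Divide-and-Conquer by Finite-Sample Quantile Matching for Nonparametric Regressions with Many Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function with asymmetric errors can be estimated by a weighted sum of local linear quantile estimators from $M$ data batches, if the weights are matched to the error quantiles. With $n$ observations and bandwidth $h$, Chen and Lin (2022) proved asymptotic normality of this estimator for $M$ below $(nh)^{1/3}$. We match the weights instead to the finite-sample means of a reference regression quantile. The local estimators are unchanged, and the same normal limit, with the same bias and variance, then holds whenever $M=o(nh)$. At the optimal bandwidth, the limit on the number of batches rises from $n^{4/15}$ to $n^{4/5}$. No further smoothness is needed, and the batch sizes are arbitrary. The order $nh$ cannot be exceeded by any aggregation of these local estimators, while the original weights in general fail at $(nh)^{1/2}$. We also attain the limit when the error distribution is unknown, with one round of communication and no density estimation.
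\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Problem setup and article frame}

In divide-and-conquer (DC) estimation, each data batch yields a local estimator and a central machine averages the results. Averaging shrinks the variance but leaves the local bias, which limits the number of batches. When a regression function is estimated through local quantiles, the bias has three sources: the distance between a quantile and the mean, the smoothing, and the nonlinearity of a regression quantile in a small sample. The quantile-matched composite of \citet{CL} removes the first. The second is also present with the full data. The third grows with the number of batches, and leads to our question:
\begin{itemize}
\item {\it How many batches can a weighted sum of local linear quantile estimators tolerate without a change in its limit distribution?}
\end{itemize}
Our answer rests on the following fact.
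\begin{itemize}
\item {\it Up to an error smaller than the smoothing bias, the small-sample bias depends on a batch only through its number of observations in the kernel window, and on the model only through the error law and a scale factor. One linear constraint on the weights therefore removes it to all orders.}
\end{itemize}
Section~\ref{sec_meth} defines the estimator. Section~\ref{sec_theo} states its limit distribution and the thresholds for the number of batches. Section~\ref{sec_prac} treats an unknown error law. The proofs are in the Appendix. The paper is theoretical and reports no numerical study.

\subsection{Related works}

Composite quantile regression was introduced by \citet{ZY} and applied to local polynomial smoothing by \citet{KLZ}. \citet{SGL} handled asymmetric errors with weights that annihilate the error quantiles. \citet{CL} carried this idea to DC, allowing the quantile levels to differ between batches. Their Theorem~1 assumes batch sizes of order $n^s$ and bandwidths of order $n^{-s\nu}$ with $\nu<3-2/s$. Equivalently, the number $M$ of batches is smaller than $(nh)^{1/3}$ by a power of $n$.

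For plain averages of quantile regression estimators, \citet{VCC} obtained necessary and sufficient conditions that agree up to logarithms. For splines with knot spacing $h$, their threshold is $(nh)^{1/2}$. Their example shows that a better remainder bound alone should not be expected to pass the square root. In linear models, \citet{CLZ} and \citet{TBZ} pass it with several rounds of communication. The leading bias term of regression quantiles has been studied by \citet{FGW} and, for panels, by \citet{CW}. Our problem differs in that the local sample size may diverge arbitrarily slowly, so that no fixed power of its reciprocal is negligible.

For the present model, \citet{CFL} avoid any restriction on the batches by giving up local quantile fits. They accumulate kernel estimates of the conditional distribution function on a grid of response values and interpolate. The grid has to cover the relevant quantiles and become dense, and their theory uses at least four derivatives of the error distribution function. We use two derivatives, and each batch sends a fixed number of scalars per evaluation point. Our calibration in Section~\ref{sec_prac} adapts their idea of comparing a quantile composite with the mean response over many covariate values.

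Two further ideas are borrowed. Matching weights to exact expectations of order statistics goes back to \citet{Lloyd}. Our proofs use the exact density of regression quantiles of \citet{KB} together with a local limit theorem, a combination used by \citet{Portnoy}. The new step is to show that the exact expectation is stable under local changes of the design density, the scale and the regression function, uniformly in the local sample size.

\subsection{Our main contributions}

\begin{itemize}
\item[1)] {\it Number of batches.} The normal limit of \citet{CL} holds for our weights when $M=o(nh)$, without logarithmic factors or balance between batch sizes (Theorem~\ref{thm_main}).
\item[2)] {\it Sharpness.} We find the additional bias of the original weights in closed form, and with it their exact threshold (Theorem~\ref{thm_old}). We also show that the order $nh$ is the largest possible for these local estimators (Theorem~\ref{thm_sharp}).
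\item[3)] {\it Unknown error law.} The theorem of \citet{CL} takes the matched weights as given. Ours extends to data-driven weights, including the variance-optimal ones (Theorem~\ref{thm_feas} and Corollary~\ref{cor_opt}).
\end{itemize}
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Limit on $M$ & At $h\asymp n^{-1/5}$\\
\midrule
Original weights, \citet{CL} & $(nh)^{1/3}$ & $n^{4/15}$\\
Original weights, exact threshold & $(nh)^{1/2}$ & $n^{2/5}$\\
Finite-sample matching, known or unknown error law & $nh$ & $n^{4/5}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Notations}

The error $\varepsilon$ has distribution function $F$, density $f$ and quantile function $Q$. The covariate has density $f_X$. We write $z(u)=(1,u)^\top$ and $\rho_\tau(u)=u(\tau-I(u<0))$, and $|\cdot|$ is the Euclidean norm. The letters $C$ and $c$ denote positive constants that may change between lines. For the kernel $K$,
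\[
\mu_2=\int u^2K(u)\,du,\qquad C_K=\int(1+u^2/\mu_2)K(u)^2\,du .
\]
Arrays indexed by $(i,j)$ are treated as vectors and printed in bold. Finally, $\zeta_n=h^2+(nh)^{-1/2}$.

\section{Methodology}\label{sec_meth}
\subsection{Model and data sets}

We observe $n$ independent copies of $(X,Y)$, where
\[
Y=m(X)+\sigma(X)\varepsilon,\qquad \E\varepsilon=0,\quad \E\varepsilon^2=1,
\]
and $\varepsilon$ is independent of $X$. The data are stored in $M$ batches of deterministic sizes $n_1,\dots,n_M$, and $\pi_i=n_i/n$. The observations of batch $i$ are $(X_{il},Y_{il})$, with errors $\varepsilon_{il}$. The target is $m(x)$ at a fixed interior point $x$.

\subsection{Local estimators and their finite-sample means}

Let $K$ vanish outside $[-1,1]$ and be bounded below by a positive constant on $[-s_K,s_K]$. For a sample $(U_l,Y_l)_{l\le k}$ with $U_l\in[-1,1]$, the local linear quantile fit is
\begin{equation}\label{eq_fit}
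\wh\theta=(\wh a,\wh b)^\top=\mathop{\arg\min}_{\theta\in\R^2}\sum_{l=1}^kK(U_l)\rho_\tau\big(Y_l-z(U_l)^\top\theta\big).
\end{equation}
Call the sample \emph{spread} if each of $[-s_K,-s_K/2]$ and $[s_K/2,s_K]$ contains some $U_l$. Denote this event by $E_k$.

Batch $i$ has a bandwidth $h_i$ and levels $\tau_{i1}<\dots<\tau_{iJ}$. Let $k_i$ be its number of observations in the window $[x-h_i,x+h_i]$, and rescale their covariates to $U=(X-x)/h_i$. Put $A_i=1$ if this sample is spread, and $A_i=0$ otherwise. If $A_i=1$, let $\wh m_{ij}$ be the intercept $\wh a$ at level $\tau_{ij}$. These are the local estimators of \citet{CL}, who combine them with weights satisfying
\begin{equation}\label{eq_old}
\sum_{i,j}\omega_{ij}=1,\qquad\sum_{i,j}\omega_{ij}q_{ij}=0,\qquad q_{ij}=Q(\tau_{ij}).
\end{equation}

In the \emph{reference model}, the $U_l$ are independent and uniform on $[-1,1]$, and $Y_l=\varepsilon_l$. For $k\ge2$ define
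\[
c_k(\tau)=\E[\,\wh a\mid E_k\,]\quad\text{in the reference model}.
\]
This number does not involve $m(\cdot)$, $\sigma(\cdot)$, $f_X$, $x$ or the bandwidth. Put $c_{ij}=c_{k_i}(\tau_{ij})$ if $A_i=1$, and $\wh m_{ij}=c_{ij}=0$ otherwise.

\subsection{The matched weights}

We replace $q_{ij}$ by $c_{ij}$ in \eqref{eq_old}. Start from deterministic weights $\B\omega^0$ that sum to one. For indicators $\B A=(A_i)$ and an array $\B d$, define
\[
\cW(\B A,\B d)=\bar{\B\omega}-\frac{\bar{\B\omega}^\top\B d}{\B v^\top\B d}\,\B v,\qquad
\bar\omega_{ij}=\frac{A_i\omega^0_{ij}}{\sum_{i',j'}A_{i'}\omega^0_{i'j'}},\qquad
v_{ij}=A_i\pi_i\{I(j=J)-I(j=1)\}.
\]
These weights sum to one, are orthogonal to $\B d$, and vanish where $A_i=0$. They are set to zero if a denominator vanishes, an event whose probability will tend to zero. Our estimator is
\[
\wt m(x)=\sum_{i,j}\wt\omega_{ij}\wh m_{ij},\qquad\wt{\B\omega}=\cW(\B A,\B c).
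\]
Each batch sends only $k_i$, $A_i$ and its $J$ intercepts.

The limit of $\wt m(x)$ is described by the deterministic weights $\B\omega=\cW(\B1,\B q)$, which satisfy \eqref{eq_old}. If $\B\omega^0$ already satisfies \eqref{eq_old}, then $\B\omega=\B\omega^0$.

\section{Theoretical Properties}\label{sec_theo}
\subsection{Regularity conditions}

\begin{assumption}\label{as1}
The functions $f_X$, $m$ and $\sigma$ are twice continuously differentiable near $x$, with $f_X(x)>0$ and $\sigma(x)>0$. The density $f$ is positive on $\R$ and has a bounded continuous derivative.
\end{assumption}
\begin{assumption}\label{as2}
The kernel $K$ is a symmetric Lipschitz probability density on $\R$. It vanishes outside $[-1,1]$ and is bounded away from zero on $[-s_K,s_K]$ for some $s_K>0$.
\end{assumption}
\begin{assumption}\label{as3}
The integer $J\ge2$ is fixed. For some $\delta>0$, all levels lie in $[\delta,1-\delta]$ and $\tau_{i,j+1}-\tau_{ij}\ge\delta$. The initial weights satisfy $|\omega^0_{ij}|\le C\pi_i$.
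\end{assumption}
\begin{assumption}\label{as4}
As $n\to\infty$, we have $h\to0$, $ch\le h_i\le Ch$ for all $i$, and $M=o(nh)$.
\end{assumption}

Assumption~\ref{as1} is the smoothness condition of \citet{CL}. The spacing of the levels plays the role of their eigenvalue condition. Assumption~\ref{as4} says only that the average number of observations per window diverges.

\subsection{Asymptotic properties}

Define
\[
\beta(x,\tau)=\frac{\mu_2}2\{m''(x)+\sigma''(x)Q(\tau)\},\quad
a(x)=\frac{\sigma^2(x)\int K^2}{f_X(x)},\quad
\cR_i=\left[\frac{\tau_{ij}\wedge\tau_{ij'}-\tau_{ij}\tau_{ij'}}{f(q_{ij})f(q_{ij'})}\right]_{j,j'=1}^J,
\]
\[
\phi_{ij}=\frac{\sigma(x)}{n_ih_if_X(x)f(q_{ij})}\sum_{l=1}^{n_i}K\Big(\frac{X_{il}-x}{h_i}\Big)\{\tau_{ij}-I(\varepsilon_{il}<q_{ij})\}.
\]
With $\B\omega_i=(\omega_{ij})_{j\le J}$, the bias and variance in Theorem~1 of \citet{CL} are
\[
B(\B\omega)=\sum_{i,j}\omega_{ij}h_i^2\beta(x,\tau_{ij}),\qquad
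\Sigma(\B\omega)=a(x)\sum_i\frac{\B\omega_i^\top\cR_i\B\omega_i}{n_ih_i}.
\]
Our main result has the same bias and variance.

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{as1}--\ref{as4},
\begin{equation}\label{eq_rep}
\wt m(x)=m(x)+B(\B\omega)+\sum_{i,j}\omega_{ij}\phi_{ij}+o_p(\zeta_n),
\end{equation}
and $\Sigma(\B\omega)\asymp(nh)^{-1}$. If also $nh^5=O(1)$, then
\begin{equation}\label{eq_clt}
\frac{\wt m(x)-m(x)-B(\B\omega)}{\sqrt{\Sigma(\B\omega)}}\overset d\to N(0,1).
\end{equation}
In particular, for $h\asymp n^{-1/5}$, \eqref{eq_clt} holds for every partition into $M=o(n^{4/5})$ batches.
\end{theorem}

\begin{remark}
We use one bandwidth per batch, at least two levels per batch, and weights of order $\pi_i$. The last condition covers the weights that minimize $\Sigma$ under \eqref{eq_old}. With the $J\times2$ matrices $\B X_i=(\B1,\B q_i)$, those weights are
\[
\B\omega_i=n_ih_i\cR_i^{-1}\B X_i\Big(\sum_ln_lh_l\B X_l^\top\cR_l^{-1}\B X_l\Big)^{-1}(1,0)^\top=O(\pi_i).
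\]
Thus the optimal variance of \citet{CL} is attained throughout the new range.
\end{remark}

\begin{remark}
\citet{CL} assume $\int uK(u)\,du=0$ in place of symmetry. We use symmetry itself only in Step~2 of Lemma~\ref{lem_bias}. Without it, that step leaves an error $O(hk_i^{-1/2})$ per batch, and \eqref{eq_rep} gains a term $O_p(h\sqrt{M/(nh)})$. This is negligible if $Mh^2\to0$, which holds in their range when $nh^5=O(1)$.
\end{remark}

\subsection{The largest number of batches}

The next theorem shows why the weights have to be changed. Put
\begin{equation}\label{eq_kappa}
\kappa(\tau)=C_K\frac{d}{d\tau}\frac{\tau(1-\tau)}{f(Q(\tau))},\qquad
B_2(\B\omega)=\frac{\sigma(x)}{2f_X(x)}\sum_{i,j}\frac{\omega_{ij}\kappa(\tau_{ij})}{n_ih_i}.
\end{equation}

\begin{theorem}\label{thm_old}
Let Assumptions~\ref{as1}--\ref{as4} hold with $n_i\asymp n/M$ and $M\log M=o(nh)$. The estimator $\wh m(x)=\sum_{i,j}\omega_{ij}\wh m_{ij}$ of \citet{CL} satisfies
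\[
\wh m(x)=m(x)+B(\B\omega)+B_2(\B\omega)+\sum_{i,j}\omega_{ij}\phi_{ij}+o_p\Big(\zeta_n+\frac M{nh}\Big).
\]
Suppose that $nh^5=O(1)$. Then $\wh m(x)$ satisfies \eqref{eq_clt} if $M=o(\sqrt{nh})$. This condition is also necessary whenever $|B_2(\B\omega)|\ge cM/(nh)$.
\end{theorem}

For example, with standardized Gumbel errors, $\tau(1-\tau)/f(Q(\tau))$ is proportional to $(1-\tau)/\log(1/\tau)=\int_0^1\tau^s\,ds$. Hence $\kappa>0$, and the condition is necessary for all nonnegative weights.

A local linear fit needs two observations in its window. This simple obstruction is the one that finally limits $M$.

\begin{theorem}\label{thm_sharp}
Let Assumptions~\ref{as1}--\ref{as3} hold with $n_i=n/M$, $h_i=h\to0$ and $nh\to\infty$.
\begin{itemize}
\item[(a)] If $M\asymp nh$, there are weights, depending on the data only through $(k_i,A_i)_{i\le M}$, for which the weighted sum of the $\wh m_{ij}$ equals $m(x)+O_p(\zeta_n)$.
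\item[(b)] Let $M/(nh)\to\infty$ and $\int f'^2/f<\infty$. Consider any estimator that uses only the covariates and the responses inside the windows with $k_i\ge2$. Its error is not $O_p((nh)^{-1/2})$ uniformly over the regression functions $m(\cdot)+t$, $|t|\le1$.
\end{itemize}
\end{theorem}

At the boundary $M\asymp nh$ we claim only the rate.

\begin{remark}
The batches excluded by Assumption~\ref{as4} are so small that they need no summarizing. Let $nh\to\infty$, and let $T_n\to\infty$ arbitrarily slowly. Each batch with $n_ih<T_n$ can forward its window observations, whose expected number is $O(T_n)$, and the center can treat their union as one batch. At most $1+nh/T_n$ batches remain. Since Theorem~\ref{thm_main} allows unequal sizes, it then applies to every original partition.
\end{remark}

\section{Practical Implementation}\label{sec_prac}
\subsection{Matching with an unknown error distribution}

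The constraint $\wt{\B\omega}^\top\B c=0$ must hold with error $o_p(\zeta_n)$, so consistency of an estimate of $F$ is not enough. However, $\B c$ is needed only up to a common factor, and it is the same at every location. It can therefore be learned from nearby windows.

Let $h_i=h$. Take points $x_l=x+4lh$, $l=1,\dots,L$, with the disjoint auxiliary windows $(x_l-2h,x_l+2h)$. Batch $i$ proceeds as follows.
\begin{enumerate}
\item Compute $k_i$, $A_i$ and $\wh m_{ij}$ as before.
\item In each auxiliary window take the first $k_i$ observations, in order of their indices, and rescale their covariates to $U=(X-x_l)/(2h)$. Put $A_i^*=1$ if $A_i=1$ and all $L$ samples exist and are spread. Otherwise put $A_i^*=0$.
\item If $A_i^*=1$, compute in each of these samples the intercept \eqref{eq_fit} at level $\tau_{ij}$ minus the $K$-weighted least squares intercept. Let $\Delta_{ij}$ be the average of the $L$ differences. If $A_i^*=0$, put $\Delta_{ij}=0$.
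\item Send the $2J+1$ numbers $A_i^*$, $\wh m_{ij}$ and $\Delta_{ij}$ to the center.
\end{enumerate}

\begin{theorem}\label{thm_feas}
Let Assumptions~\ref{as1}--\ref{as4} hold with $h_i=h$. Suppose that $L\to\infty$, $Lh\to0$ and $M\log L=o(nh)$. Then Theorem~\ref{thm_main} remains true with $\wt{\B\omega}$ replaced by $\cW(\B A^*,\B\Delta)$.
\end{theorem}

Such an $L$ always exists under Assumption~\ref{as4}. One choice is $L=\lceil\min(h^{-1/2},nh/M)\rceil$. The least squares fits are not robust to outliers, but they enter only through $\B\Delta$, whose sampling error is asymptotically negligible.

\subsection{Estimating the optimal weights}

Suppose that all batches use the same fixed levels, so that $\cR_i=\cR$. Let $\bar{\B m}$ and $\bar{\B\Delta}$ be the averages of the $J$-vectors $\wh{\B m}_i$ and $\B\Delta_i$, with weights proportional to $A_i^*n_i$. Put
\[
\wh\cR=\frac1M\sum_iA_i^*n_ih\,(\wh{\B m}_i-\bar{\B m})(\wh{\B m}_i-\bar{\B m})^\top .
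\]
Let $\wh w$ minimize $w^\top\wh\cR w$ subject to $w^\top\B1=1$ and $w^\top\bar{\B\Delta}=0$, and put $\wh\Sigma=\wh w^\top\wh\cR\wh w/(nh)$.

\begin{corollary}\label{cor_opt}
In the setting of Theorem~\ref{thm_feas}, let the levels be common and fixed, $n_i\asymp n/M$, $M\to\infty$ and $nh^5=O(1)$. Let $\Sigma^*$ be the minimum of $\Sigma$ under \eqref{eq_old}. Then
\[
\frac{\wh\Sigma}{\Sigma^*}\overset p\to1,\qquad
\frac{\wh w^\top\bar{\B m}-m(x)-\frac12\mu_2m''(x)h^2}{\wh\Sigma^{1/2}}\overset d\to N(0,1).
\]
\end{corollary}

\appendix
\section{Lemmas and Proofs}

We first study one window with $k\ge2$ observations. A \emph{standardized model} $P=(p,r,s)$ consists of a density $p$ for $U\in[-1,1]$ and the response
\[
Y=r(U)+\{1+s(U)\}\varepsilon .
\]
We require $\|P\|=\|p-\frac12\|_\infty+\|r\|_\infty+\|s\|_\infty\le\delta_0$, where $\delta_0$ is a sufficiently small constant. The reference model has $\|P\|=0$. Constants do not depend on $k$, $P$ or $\tau\in[\delta,1-\delta]$, and limits are uniform in $\tau$. Note that $f$ is bounded, $\PP(E_k)\ge c$ and $\PP(E_k^c)\le Ce^{-ck}$.

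Write $q=Q(\tau)$, $\theta_0=(q,0)^\top$, $K_l=K(U_l)$ and $z_l=z(U_l)$. Let $D(u,\theta)$ be the density of $(U,Y)$ at $(u,z(u)^\top\theta)$, and put
\[
Z_l(\theta)=K_lz_l\{I(Y_l<z_l^\top\theta)-\tau\},\qquad g(\theta)=\E Z_1(\theta),\qquad
H(\theta)=\nabla g(\theta)=\int Kzz^\top D(u,\theta)\,du .
\]
In the reference model, $H(\theta_0)$ equals $H_0=\frac12f(q)\operatorname{diag}(1,\mu_2)$. In general, $g$ is the gradient of a convex function, the eigenvalues of $H(\theta)$ are at least $c$ for $|\theta-\theta_0|\le3$, and $|g(\theta_0)|\le C\|P\|$. Hence $g$ has a unique zero $\theta_P$, and
\begin{equation}\label{eq_g}
|\theta_P-\theta_0|\le C\|P\|,\qquad|g(\theta)|\ge c\min(|\theta-\theta_P|,1).
\end{equation}

\begin{lemma}\label{lem_geo}
For almost every design with at least two positive $K_l$, and for all responses, the minimizer in \eqref{eq_fit} is unique, interpolates two observations with $K_l>0$, and is continuous in the responses. For every spread design, any minimizer satisfies $|\wh\theta|\le C\sum_l|Y_l|$.
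\end{lemma}

\begin{proof}
Fix $l$ and $d\in\{0,1\}^k$. The vector $\sum_{i\ne l}K_iz_i(d_i-\tau)$ is almost surely nonzero. Indeed, some $i\neq l$ has $K_i>0$, and given the other design points, vanishing of the sum determines the direction of $z_i$ and hence $U_i$. Since $U_l$ is independent of this vector, almost surely
\[
\sum_{i\ne l}K_i(U_i-U_l)(d_i-\tau)\ne0\quad\text{for all }l\text{ and }d .
\]
The objective is coercive and convex. It is affine on each face of the arrangement of nonparallel lines $\{\theta:z_l^\top\theta=Y_l\}$, $K_l>0$. Its slope along any edge is one of the displayed sums, so no edge consists of minimizers. The set of minimizers is a convex union of closed faces, and is therefore one vertex. Uniqueness and coercivity give continuity.

For the last claim, compare the objective at $\wh\theta$ with its value at $0$. This bounds $|z_l^\top\wh\theta|$ by $C\sum_i|Y_i|$ at two design points at distance at least $s_K$.
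\end{proof}

If the responses move affinely with a parameter, Lemma~\ref{lem_geo} shows that $\wh\theta$ is a continuous selection among finitely many affine functions. It is therefore piecewise affine, and its derivative is computed by holding the interpolated pair fixed.

Almost surely, exactly two observations are interpolated. Denote their design points, in the order of their indices, by $V_1,V_2$. By the subgradient condition, the line $\theta$ through observations $1$ and $2$ is the fit if and only if $K_1K_2>0$ and
\begin{equation}\label{eq_opt}
\sum_{l\ge3}Z_l(\theta)\in\Pi(U_1,U_2),\qquad
\Pi(u_1,u_2)=\Big\{\sum_{l=1}^2K(u_l)z(u_l)(\tau-d_l):d\in[0,1]^2\Big\}.
\end{equation}
The parallelogram $\Pi(u_1,u_2)$ has area $K(u_1)K(u_2)|u_1-u_2|$.

\begin{lemma}\label{lem_mom}
Let $T=\sup_\theta|k^{-1}\sum_lZ_l(\theta)-g(\theta)|$ and $W=1+\sum_l|\varepsilon_l|$. For fixed $c_1,C_1>0$,
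\begin{equation}\label{eq_tail}
\E\big[W^2I(T\ge c_1-C_1/k)\big]\le Ce^{-ck}.
\end{equation}
Moreover, $\E[|\wh\theta-\theta_P|^2\mid E_k]\le C/k$. As $k\to\infty$ and $\|P\|\to0$,
\begin{equation}\label{eq_lin}
k\,\E\big[\{I(E_k)(\wh a-\E[\wh a\mid E_k])-\ell_k\}^2\big]\to0,\qquad
\ell_k=\frac2{kf(q)}\sum_lK_l\{\tau-I(\varepsilon_l<q)\}.
\end{equation}
\end{lemma}

\begin{proof}
The coordinates of $Z_1(\theta)$ form bounded VC classes. For such classes $\E T\le Ck^{-1/2}$, and the empirical process is asymptotically equicontinuous uniformly in the underlying law \citep[Theorems 2.14.1, 2.8.2 and 2.8.3]{VW}. Replacing one observation changes $T$ by at most $C/k$. The bounded differences inequality thus gives $\PP(\sqrt kT>y)\le Ce^{-cy^2}$. For \eqref{eq_tail}, use $W^2\le(k+1)(1+\sum_l\varepsilon_l^2)$, and in the $l$th term replace observation $l$ inside $T$ by an independent copy.

By \eqref{eq_opt}, $|g(\wh\theta)|\le T+C/k$. On $E_k$, \eqref{eq_g} and Lemma~\ref{lem_geo} give
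\[
|\wh\theta-\theta_P|\le C(T+1/k)+CW\,I(T\ge c-C/k).
\]
This proves the moment bound, and the uniform integrability of $k|\wh\theta-\theta_P|^2I(E_k)$ as $k\to\infty$.

Equicontinuity gives $g(\wh\theta)=-k^{-1}\sum_lZ_l(\theta_P)+o_p(k^{-1/2})$. Also $g(\wh\theta)=(H_0+o_p(1))(\wh\theta-\theta_P)$. The difference between $Z_l(\theta_P)$ and $K_lz_l\{I(\varepsilon_l<q)-\tau\}$ is centered, and its variance tends to zero. So $\wh a-\theta_{P,1}-\ell_k=o_p(k^{-1/2})$, and uniform integrability makes this an $L^2$ statement on $E_k$. Finally, $\E[\ell_k\mid E_k]=0$ and $k\E[\ell_k^2I(E_k^c)]\to0$, which gives \eqref{eq_lin}.
\end{proof}

The next lemma is a local Edgeworth expansion in the style of \citet{BR}. We prove it because we need to differentiate its remainder. Write $k'=k-2$, and let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. A family of functions on $\R^2$ is \emph{Schwartz bounded} if each derivative, multiplied by any polynomial, is bounded uniformly over the family.

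\begin{lemma}\label{lem_llt}
Let $(U,I)$ have density $w_\lambda$ on $[-1,1]\times\{0,1\}$. Suppose that $w_\lambda\ge c$, and that $w_\lambda$ is twice continuously differentiable in $\lambda$ with $|\partial_\lambda^\alpha w_\lambda|\le C$ for $\alpha=0,1,2$. Let $Z=K(U)z(U)(I-\tau)$ have mean $\bar Z$, covariance $\Gamma$ and third central moments $\Gamma_{ijl}$. Let $S$ be a sum of $k'\ge1$ independent copies of $Z$. There is a function $\gamma$, depending on $k$, $\tau$ and $w_\lambda$, such that for every parallelogram $\Pi$ in a fixed disc,
\[
\Big|\partial_\lambda^\alpha\Big\{\PP(S\in\Pi)-\frac1{k'}\int_\Pi\gamma\Big(\frac{y-k'\bar Z}{\sqrt{k'}}\Big)dy\Big\}\Big|\le Ce^{-ck},\qquad\alpha=0,1,2.
\]
The functions $\partial_\lambda^\alpha\gamma$ and $k'\{\gamma-\varphi_\Gamma+\frac1{6\sqrt{k'}}\sum\Gamma_{ijl}\partial_{ijl}\varphi_\Gamma\}$ are Schwartz bounded.
\end{lemma}

\begin{proof}
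The Lipschitz curve $u\mapsto K(u)z(u)$ starts at the origin and is not contained in a line through the origin. Its derivative is therefore not almost everywhere parallel to one vector. Hence $(u_1,u_2)\mapsto\sum_lK(u_l)z(u_l)$ has nonzero Jacobian on a set of positive measure. By the area formula, the sum of two independent copies of $K(U')z(U')$, with $U'$ uniform, has an absolutely continuous component. The law of $Z$ dominates a fixed multiple of the law of $(1-\tau)K(U')z(U')$. The Riemann--Lebesgue lemma then gives, for each $\xi_0>0$, a constant $\varrho\in(0,1)$ with $|\E e^{\mathrm i\xi^\top Z}|\le\varrho$ for $|\xi|\ge\xi_0$.

Let $\Lambda(\xi)=\log\E e^{\mathrm i\xi^\top(Z-\bar Z)}$. Since $Z$ is bounded and $\Gamma$ is uniformly positive definite, we can choose $\xi_0$ so that $\Lambda$ is smooth and $\operatorname{Re}\Lambda(\xi)\le-c|\xi|^2$ for $|\xi|\le2\xi_0$. Let $\chi$ be a smooth even cutoff that is supported in this disc and equals one for $|\xi|\le\xi_0$. Define $\gamma$ by its Fourier transform
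\[
\chi(\xi/\sqrt{k'})\exp\{k'\Lambda(\xi/\sqrt{k'})\}.
\]
Each $\partial_\lambda^\alpha\Lambda$ has bounded $\xi$-derivatives of every order, and vanishes at $0$ together with its gradient. So every $\xi$-derivative of the transform of $\partial_\lambda^\alpha\gamma$ is bounded by a polynomial times $e^{-c|\xi|^2}$. Expanding $\Lambda$ to third order gives the same bound for the last function in the statement. Fourier inversion proves Schwartz boundedness.

Let $\nu$ be the law of $S$, and let $\nu^\circ$ have density $\gamma((y-k'\bar Z)/\sqrt{k'})/k'$. The transform of $\nu^\circ$ is $\chi$ times that of $\nu$. We have three bounds. The transform of $\partial_\lambda^\alpha(\nu-\nu^\circ)$ is at most $Ck^2\varrho^k$ in modulus. The density of $\partial_\lambda^\alpha\nu^\circ$ is at most $Ck^2$ in modulus. Differentiating the product density gives $|\partial_\lambda^\alpha\nu|\le Ck^2\nu$.

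For a set $G$ in a fixed disc, let $I_G^\varsigma$ be its indicator convolved with a standard mollifier of radius $\varsigma$. Its transform has $L^1$ norm $O(\varsigma^{-2})$, so its integral against $\partial_\lambda^\alpha(\nu-\nu^\circ)$ is $O(k^2\varrho^k\varsigma^{-2})$. If $G$ is the $2\varsigma$-neighborhood of the boundary of $\Pi$, then $|I_\Pi-I_\Pi^\varsigma|\le I_G^\varsigma$ and $G$ has area $O(\varsigma)$. Together these bounds give
\[
|\partial_\lambda^\alpha(\nu-\nu^\circ)(\Pi)|\le Ck^4(\varsigma+\varrho^k\varsigma^{-2}).
\]
Take $\varsigma=\varrho^{k/3}$.
\end{proof}

\begin{lemma}\label{lem_pair}
(a) As $k\to\infty$ and $\|P\|\to0$, $\E[V_1V_2\mid E_k]\to-\mu_2$.
(b) As $k\to\infty$, $c_k(\tau)=Q(\tau)+\kappa(\tau)/k+o(1/k)$.
\end{lemma}

\begin{proof}
By \eqref{eq_opt}, the density of $(V_1,V_2,\wh\theta)$ on $\{K(u_1)K(u_2)>0\}$ is
\[
\binom k2|u_1-u_2|D(u_1,\theta)D(u_2,\theta)\,\PP\Big\{\sum_{l\ge3}Z_l(\theta)\in\Pi(u_1,u_2)\Big\}.
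\]
Restricting to $|\wh\theta-\theta_P|\le1$ and dropping the conditioning on $E_k$ changes the expectations in the statement by $O(e^{-ck})$, by \eqref{eq_tail}. Expanding the determinant shows that
\[
\varpi_\theta(u_1,u_2)=\frac{(u_1-u_2)^2K(u_1)K(u_2)D(u_1,\theta)D(u_2,\theta)}{2\det H(\theta)}
\]
is a probability density. On $|\theta-\theta_P|\le1$, the map $g$ is a diffeomorphism whose image contains a fixed disc about $0$. Substitute $v=\sqrt{k'}g(\theta)$. By Lemma~\ref{lem_llt}, the density of $(V_1,V_2,v)$ is
\begin{equation}\label{eq_dens}
\frac{k(k-1)}{k'^2}\,\varpi_\theta(u_1,u_2)\,\frac1{|\Pi|}\int_\Pi\gamma\big(y/\sqrt{k'}-v\big)\,dy+O(e^{-ck}),
\end{equation}
where $\Pi=\Pi(u_1,u_2)$ has area $|\Pi|$, and $\gamma$ belongs to the law of $Z_1(\theta)$.

(a) Along any sequence on which $\tau$ converges, \eqref{eq_dens} tends pointwise to $\varpi(u_1,u_2)\varphi_{\Gamma_0}(v)$, where
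\[
\varpi(u_1,u_2)=\frac{(u_1-u_2)^2K(u_1)K(u_2)}{2\mu_2},\qquad
\Gamma_0=\frac{\tau(1-\tau)}2\int K^2zz^\top .
\]
The limit is a probability density and $\iint u_1u_2\varpi=-\mu_2$. Scheff\'e's lemma proves (a).

(b) In the reference model put $\eta=\theta-\theta_0$, so that $\eta=H_0^{-1}v/\sqrt{k'}+O(|v|^2/k)$. The covariance of $Z_1(\theta)$ is $\Gamma_0+\dot\Gamma[\eta]+O(|\eta|^2)$, where
\[
\dot\Gamma[\eta]=\frac{(1-2\tau)f(q)}2\int K^2zz^\top(z^\top\eta)\,du .
\]
Its third moments and $\varpi_\theta$ are Lipschitz in $\theta$. Let $\bar y$ be the mean of the center of $\Pi(u_1,u_2)$ under $\varpi$. The marginal density of $\varpi$ is $K(u)(1+u^2/\mu_2)/2$, so $\bar y_1=(\tau-\frac12)C_K$. By \eqref{eq_dens} and Lemma~\ref{lem_llt}, the density of $v$ is
\[
\varphi_{\Gamma_0}(v)+\frac1{\sqrt{k'}}\Big\{-\bar y^\top\nabla+\frac12\sum\dot\Gamma_{ij}[H_0^{-1}v]\,\partial_{ij}+\frac16\sum\Gamma_{ijl}\,\partial_{ijl}\Big\}\varphi_{\Gamma_0}(v)+O\big(k^{-1}(1+|v|)^{-4}\big),
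\]
with the third moments evaluated at $\theta_0$. Multiply by $v_1$ and integrate by parts. The three terms in braces contribute
\[
\bar y_1,\qquad\frac{(1-2\tau)f(q)}2\int K^2z^\top H_0^{-1}z\,du=(1-2\tau)C_K,\qquad0.
\]
With $\wh\eta=\wh\theta-\theta_0$ and expectations restricted to $|\wh\eta|\le1$, we obtain $k\,\E g_1(\wh\theta)=(\frac12-\tau)C_K+o(1)$. On the other hand,
\[
g_1(\theta)=\tfrac12f(q)\eta_1+\tfrac14f'(q)(\eta_1^2+\mu_2\eta_2^2)+o(|\eta|^2).
\]
Dominated convergence in \eqref{eq_dens} shows that the last term contributes $o(1/k)$, and that $k\E\wh\eta\wh\eta^\top=H_0^{-1}\Gamma_0H_0^{-1}+o(1)$. Thus $k\E(\wh\eta_1^2+\mu_2\wh\eta_2^2)=2\tau(1-\tau)C_K/f(q)^2+o(1)$, and
\[
k\,\E\wh\eta_1=C_K\Big\{\frac{1-2\tau}{f(q)}-\frac{\tau(1-\tau)f'(q)}{f(q)^3}\Big\}+o(1)=\kappa(\tau)+o(1).\qedhere
\]
\end{proof}

Next consider a linear scale, $Y=(1+tU)\varepsilon$, with design density $p$. Here $\theta_P=(q,qt)^\top$. For two observations with design points $u_1,u_2$, let $q+\eta_1+\eta_2u$ be the line through their \emph{errors}. The line through their responses is
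\[
(1+tu)(q+\eta_1+\eta_2u)-t\eta_2(u-u_1)(u-u_2).
\]
Its coefficient vector $\theta$ satisfies
\begin{equation}\label{eq_line}
\theta_1=q+\eta_1-t\eta_2u_1u_2,\qquad|\eta|/2\le|\theta-\theta_P|\le2|\eta|.
\end{equation}
Another observation lies below this line exactly when $\varepsilon_l<\psi(U_l)$, where
\[
\psi(u)=q+\eta_1+\eta_2u-t\eta_2\frac{(u-u_1)(u-u_2)}{1+tu}.
\]
The use of this parametrization is that $t$ acts only through the factor $\eta_2$, which is small for the fitted line. With $\eta$ taken at the interpolated pair, define
\[
\cL_1(p,t)=\E[\eta_1I(E_k)],\qquad\cL_2(p,t)=\E[\eta_2V_1V_2I(E_k)].
\]

\begin{lemma}\label{lem_stab}
Let $\cL$ be $\cL_1$ or $\cL_2$, and let $p$ depend affinely on $\lambda$ with $\|\partial_\lambda p\|_\infty\le1$. Then
\[
|\partial_\lambda^\alpha\cL(p,t)|\le Ck^{-1/2}\quad(\alpha=0,1,2),\qquad
|\cL(p,t)-\cL(p,t')|\le Ck^{-1/2}|t-t'|.
\]
\end{lemma}

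\begin{proof}
Let $\Theta$ be $\eta_1$ or $\eta_2u_1u_2$, so that $|\Theta|\le|\eta|$. By \eqref{eq_opt},
\[
\cL=\binom k2\int_{K(u_1)K(u_2)>0}\Theta\,\Psi\,|u_1-u_2|\prod_{l=1}^2p(u_l)f(q+z(u_l)^\top\eta)\,du_1\,du_2\,d\eta .
\]
Here $\Psi$ is the probability, given the first two observations, that $E_k$ occurs and $\sum_{l\ge3}K_lz_l(I_l-\tau)\in\Pi(u_1,u_2)$, where $I_l=I(\varepsilon_l<\psi(U_l))$. Only $\Psi$ depends on $t$. We split the integral in two.

\emph{The region $|\eta|\le1$.} The density of $(U_l,I_l)$ satisfies the conditions of Lemma~\ref{lem_llt}, with either $\lambda$ or $t$ as parameter. The case $k=2$ is immediate, so let $k\ge3$. Dropping $E_k$ changes $\Psi$ and its derivatives by at most $Ck^2\PP(E_k^c\mid u_1,u_2)\le Ce^{-ck}$. The mean in Lemma~\ref{lem_llt} is
\[
\bar Z=\int Kz\,p\,\{F(\psi)-\tau\}\,du=g(\theta).
\]
By \eqref{eq_g} and \eqref{eq_line}, $|\bar Z|\ge c|\eta|$. Since $|\psi-q|+|\partial_t\psi|\le C|\eta|$, we also have $|\partial_\lambda\bar Z|+|\partial_t\bar Z|\le C|\eta|$, and $\partial_\lambda^2\bar Z=0$. Lemma~\ref{lem_llt} and the chain rule give
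\[
|\partial_\lambda^\alpha\Psi|+|\partial_t\Psi|\le Ck^{-1}(1+\sqrt k|\eta|)^{-4}+Ce^{-ck}.
\]
This region therefore contributes at most
\[
Ck\int|\eta|(1+\sqrt k|\eta|)^{-4}d\eta+Ce^{-ck}\le Ck^{-1/2}.
\]

\emph{The region $|\eta|>1$.} Its contribution is $\E[\Theta I(E_k,|\eta|>1)]$. On this event $|\eta|\le CW$ and $T\ge c-C/k$, by Lemma~\ref{lem_geo}, \eqref{eq_g} and \eqref{eq_line}. The parameter $\lambda$ enters only through the factor $\prod_{l\le k}p(U_l)$. By \eqref{eq_tail}, the contribution and its two $\lambda$-derivatives are $O(k^2e^{-ck})$.

For the dependence on $t$, note that $\psi'(u)=\eta_2(1+O(t))$ and $|\partial_t\psi|\le C|\eta_2|\le C|\psi'|$. Differentiating the product law of the $(U_l,I_l)$ gives
\[
|\partial_t\Psi|\le Ck\sum_{d=0}^1\int_{-1}^1f(\psi(u))\,|\psi'(u)|\,\Psi_{u,d}\,du,
\]
where $\Psi_{u,d}$ is the probability of the same event given also $(U_3,I_3)=(u,d)$. On that event, the subgradient condition shows that $\theta$ is a minimizer for the sample whose third observation has design point $u$ and error $\psi(u)$. Lemma~\ref{lem_geo} yields $|\eta|\le C(W+|\psi(u)|)$. Also $|\sum_{l\ge4}Z_l(\theta)|\le C$ and $|g(\theta)|\ge c$, so $T\ge c-C/k$. Both conclusions hold whichever third observation is used to define $W$ and $T$. Now substitute $y=\psi(u)$, which is monotone, and use $\int(1+|y|)f(y)\,dy<\infty$. The integral over this region of the absolute $t$-derivative is at most
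\[
Ck^3\,\E[W\,I(T\ge c-C/k)]\le Ce^{-ck}.
\]
Integration in $t$ completes the proof.
\end{proof}

The following lemma is the fact announced in the Introduction. Its remainder has the factor $b^2$ for every $k$.

\begin{lemma}\label{lem_bias}
Draw $k\ge2$ independent observations from the law of $(X,Y)$ given $|X-x'|\le b$, where $|x'-x|$ and $b$ are small. Put $U=(X-x')/b$, and let $\wh a^{\rm ls}$ be the $K$-weighted least squares intercept. Then
\begin{align*}
\E[\wh a\mid E_k]&=m(x')+\sigma(x')c_k(\tau)+b^2\{\beta(x,\tau)+R\},\\
\E[\wh a^{\rm ls}\mid E_k]&=m(x')+b^2\{\tfrac12\mu_2m''(x)+R^{\rm ls}\}.
\end{align*}
The remainders $R$ and $R^{\rm ls}$ are bounded, and tend to zero as $k\to\infty$, $b\to0$ and $x'\to x$, at any relative speeds. Both conditional variances are at most $C/k$.
\end{lemma}

\begin{proof}
By equivariance, replace $Y$ by $\{Y-m(x')-bm'(x')U\}/\sigma(x')$. This gives a standardized model with $s(u)=tu+s_2(u)$ and $t=O(b)$. The functions $r$ and $s_2$ vanish at $0$ together with their first derivatives, and uniformly on $[-1,1]$,
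\[
r''=b^2\{m''(x)+o(1)\}/\sigma(x'),\qquad s_2''=b^2\{\sigma''(x)+o(1)\}/\sigma(x').
\]
The design density is $p=\frac12+p_o+p_e$, where $p_o=O(b)$ is odd and $p_e=O(b^2)$ is even.

\emph{Step 1: removing $r$ and $s_2$.} Consider the responses $\lambda r(U)+\{1+tU+\lambda s_2(U)\}\varepsilon$ for $0\le\lambda\le1$. At an interpolated design point, the response moves with velocity $\Upsilon(V_l)$, where
\[
\Upsilon(u)=r(u)+s_2(u)\frac{z(u)^\top\wh\theta-\lambda r(u)}{1+tu+\lambda s_2(u)}.
\]
So $\partial_\lambda\wh a$ is the value at $0$ of the line that interpolates $\Upsilon$ at $V_1$ and $V_2$. Since $\Upsilon(0)=0$, the interpolation error formula gives $\partial_\lambda\wh a=-\frac12\Upsilon''(\bar u)V_1V_2$ for some $\bar u\in[-1,1]$. Moreover,
\[
\|\Upsilon''-r''-qs_2''\|_\infty\le Cb^2(|\wh\theta-\theta_0|+b).
\]
By Lemmas~\ref{lem_mom} and~\ref{lem_pair}(a), $\sigma(x')b^{-2}\E[\partial_\lambda\wh a\mid E_k]-\beta(x,\tau)$ is bounded and tends to zero, uniformly in $\lambda$. Integrating in $\lambda$ produces the term $b^2\beta(x,\tau)$.

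\emph{Step 2: removing $t$ and $p-\frac12$.} Now $Y=(1+tU)\varepsilon$. By \eqref{eq_line}, $\partial_t\wh a=-\eta_2V_1V_2$, so
\[
\E[(\wh a-q)I(E_k)]=\cL_1(p,0)-\int_0^t\cL_2(p,t')\,dt'.
\]
The reflection $u\mapsto-u$ preserves $K$ and $E_k$. At $t=0$ it preserves $\eta_1$ and changes the sign of $\eta_2$. Hence $\cL_2(\frac12,0)=0$, and $\lambda\mapsto\cL_1(\frac12+\lambda p_o,0)$ is even. Lemma~\ref{lem_stab} gives
\[
|\cL_2(p,t')|\le Cbk^{-1/2}\quad(|t'|\le|t|),\qquad|\cL_1(p,0)-\cL_1(\tfrac12,0)|\le Cb^2k^{-1/2}.
\]
The probability of $E_k$ under $\frac12+\lambda p_o$ is also even in $\lambda$. Its first two derivatives in $p$, along directions of unit supremum norm, are at most $Ck^2\PP(E_k^c)\le C$. So its values under $p$ and $\frac12$ differ by $O(b^2)$. Dividing, and using $|\cL_1|\le Ck^{-1/2}$, we get
\[
\E[\wh a\mid E_k]=c_k(\tau)+O(b^2k^{-1/2}).
\]
Steps 1 and 2 prove the first identity. The variance bound for $\wh a$ follows from Lemma~\ref{lem_mom}.

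\emph{Step 3: least squares.} Write $\wh a^{\rm ls}=\sum_lw_lY_l$, with weights that depend on the design and reproduce linear functions. On $E_k$, the smallest eigenvalue of $\sum_lK_lz_lz_l^\top$ is at least $c$. It is at least $ck$ outside an event of probability $Ce^{-ck}$. Therefore, given $E_k$, $\sum_l|w_l|$ has a bounded second moment and $\E\sum_lw_l^2\le C/k$. By the law of large numbers, $\sum_lw_lU_l^2\to\mu_2$ in probability, and hence in mean. Taylor's formula, with $\E\varepsilon=0$ and $\E\varepsilon^2=1$, gives the remaining claims.
\end{proof}

We return to the batches. Put $N_i=n_ih$ and $\bar k_i=2n_ih_if_X(x)$. Call a deterministic array $(e_i)$ \emph{negligible} if $\sum_i\pi_i|e_i|\to0$. For any $y>0$,
\begin{equation}\label{eq_small}
\sum_{i:N_i<y}\pi_i\le\frac{yM}{nh}.
\end{equation}
Under Assumption~\ref{as4}, a bounded array is therefore negligible if it tends to zero as $n$ and $N_i$ tend to infinity.

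\begin{lemma}\label{lem_agg}
Let Assumptions~\ref{as1}--\ref{as4} hold. Let $G_i\in\{0,1\}$ depend only on $k_i$ and the observations of batch $i$ outside its window, with $\PP(G_i=0)$ negligible. Put $A_i'=A_iG_i$. For deterministic $|u_{ij}|\le C\pi_i$,
\begin{gather}
\sum A_i'u_{ij}=\sum u_{ij}+o_p(1),\qquad\sum A_i'u_{ij}c_{ij}=\B u^\top\B q+o_p(1),\label{eq_lln}\\
\sum A_i'u_{ij}\{\wh m_{ij}-m(x)-\sigma(x)c_{ij}\}=B(\B u)+\B u^\top\B\phi+o_p(\zeta_n).\label{eq_agg}
\end{gather}
\end{lemma}

\begin{proof}
The count $k_i$ is binomial with mean $\bar k_i(1+O(h^2))$, so $\E(1+k_i)^{-2}\le C/N_i^2$. Given $k_i$, the window sample is as in Lemma~\ref{lem_bias} and is independent of $G_i$. Lemma~\ref{lem_mom} gives $|c_k(\tau)-q|\le Ck^{-1/2}$. Hence $\PP(A_i'=0)$ and $\E A_i|c_{ij}-q_{ij}|$ are negligible, which proves \eqref{eq_lln}.

By Lemma~\ref{lem_bias},
\[
A_i\{\wh m_{ij}-m(x)-\sigma(x)c_{ij}\}=A_ih_i^2\{\beta(x,\tau_{ij})+R_{ij}\}+\xi_{ij},
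\]
where $\E A_i|R_{ij}|$ is negligible, $\E[\xi_{ij}\mid k_i]=0$ and $\E[\xi_{ij}^2\mid k_i]\le C/(1+k_i)$. The first term contributes $B(\B u)+o_p(h^2)$ to \eqref{eq_agg}.

The array $N_i\E(\xi_{ij}-\phi_{ij})^2$ is bounded. We have $\phi_{ij}=\sigma(x)(k_i/\bar k_i)\ell_{k_i}$, with $\ell_0=0$. So \eqref{eq_lin} gives
\[
\E[(\xi_{ij}-\phi_{ij})^2\mid k_i]\le C\,\frac{e(k_i,h)+(k_i/\bar k_i-1)^2}{1+k_i},
\]
where $e(k,h)$ is bounded and tends to zero as $k\to\infty$ and $h\to0$. By the Cauchy--Schwarz inequality, the array tends to zero as $n,N_i\to\infty$, and is therefore negligible. The same inequality gives $N_i\E[(1-G_i)\xi_{ij}^2]\le C\PP(G_i=0)^{1/2}$, which is negligible too. Thus
\begin{equation}\label{eq_l2}
\sum_{i,j}\pi_iN_i\,\E(G_i\xi_{ij}-\phi_{ij})^2\to0.
\end{equation}
The variables $G_i\xi_{ij}-\phi_{ij}$ are centered and independent across batches. Since $\pi_i^2=\pi_iN_i/(nh)$, their sum with weights $u_{ij}$ has variance $o(1/(nh))$.
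\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

\begin{proof}
Let $v^0_{ij}=\pi_i\{I(j=J)-I(j=1)\}$, so that $\B v^{0\top}\B q\ge\delta/\|f\|_\infty$. By \eqref{eq_lln} with $G_i=1$,
\[
\wt\omega_{ij}=A_i(\alpha_1\omega^0_{ij}+\alpha_2v^0_{ij}),\qquad
\alpha_1=1+o_p(1),\qquad\alpha_2=-\frac{\B\omega^{0\top}\B q}{\B v^{0\top}\B q}+o_p(1).
\]
Apply \eqref{eq_agg} to $\B\omega^0$ and to $\B v^0$. In each case the right side is $O_p(\zeta_n)$, so
\begin{equation}\label{eq_final}
\sum\wt\omega_{ij}\{\wh m_{ij}-m(x)-\sigma(x)c_{ij}\}=B(\B\omega)+\B\omega^\top\B\phi+o_p(\zeta_n).
\end{equation}
With probability tending to one, $\sum\wt\omega_{ij}=1$ and $\wt{\B\omega}^\top\B c=0$. This proves \eqref{eq_rep}.

The eigenvalues of $\cR_i$ lie in a fixed compact subset of $(0,\infty)$. Also $|\omega_{ij}|\le C\pi_i$, and $\sum_i|\B\omega_i|^2/\pi_i\ge1/J$ by the Cauchy--Schwarz inequality. Hence $\Sigma(\B\omega)\asymp(nh)^{-1}$. The term $\B\omega^\top\B\phi$ is a sum of $n$ independent centered variables bounded by $C/(nh)$, and its variance is $\Sigma(\B\omega)(1+o(1))$. Since $nh\to\infty$, Lindeberg's theorem applies. If $nh^5=O(1)$, then $\zeta_n=O(\Sigma(\B\omega)^{1/2})$ and \eqref{eq_clt} follows.
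\end{proof}

\subsection{Proof of Theorem~\ref{thm_old}}

\begin{proof}
Here $N_i\asymp nh/M\to\infty$ and $\log M=o(N_i)$. By Bernstein's inequality and a union bound, $\max_i|k_i/\bar k_i-1|=o_p(1)$, and all $A_i$ equal one with probability tending to one. Lemma~\ref{lem_pair}(b) and \eqref{eq_old} give
\[
\sigma(x)\B\omega^\top\B c=B_2(\B\omega)+o_p(M/(nh)).
\]
The expansion now follows from \eqref{eq_agg} with $\B u=\B\omega$. If $M=o(\sqrt{nh})$, the additional terms are $o_p(\Sigma(\B\omega)^{1/2})$. Otherwise $M/\sqrt{nh}$ has a subsequential limit in $(0,\infty]$. When $|B_2(\B\omega)|\ge cM/(nh)$, the standardized estimator then either diverges or has a normal limit with nonzero mean along a further subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sharp}}

\begin{proof}
(a) Choose $k_0$ such that $c_k(\tau_{iJ})-c_k(\tau_{i1})\ge c$ for all $k\ge k_0$. On each batch with $A_i=1$ and $k_i\ge k_0$, form
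\[
\frac{c_{iJ}\wh m_{i1}-c_{i1}\wh m_{iJ}}{c_{iJ}-c_{i1}}.
\]
Given all $(k_i,A_i)$, these variables are independent. By Lemma~\ref{lem_bias}, they have means $m(x)+O(h^2)$ and bounded variances. Since $N_i\asymp1$, each batch qualifies with probability at least $c$. With probability tending to one, at least $cM/2$ batches qualify. Their average has error $O_p(h^2+M^{-1/2})=O_p(\zeta_n)$.

(b) The expected number of available responses is at most
\[
\sum_i\E k_i(k_i-1)\le C(nh)^2/M=o(nh).
\]
Since the Fisher information is finite, the squared Hellinger distance between the laws of the available data under $m(\cdot)$ and $m(\cdot)+t$ is at most $Ct^2(nh)^2/M$. Choose $t=t_n\to0$ so that this bound tends to zero while $t_n^2nh\to\infty$. The total variation distance then tends to zero. Under one of the two regression functions, the error is at least $t_n/2$ with probability at least $\frac12-o(1)$.
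\end{proof}

\subsection{Proof of Theorem~\ref{thm_feas}}

\begin{proof}
Let $G_i$ indicate that all auxiliary samples exist and are spread, so that $A_i^*=A_iG_i$. As $Lh\to0$, each auxiliary count has mean $2\bar k_i(1+o(1))$. Binomial tail bounds give $\PP(G_i=0)\le CLe^{-cN_i}$. Taking $y=C'\log L$ in \eqref{eq_small}, with $C'$ large, shows that $\PP(G_i=0)$ is negligible. Lemma~\ref{lem_agg} therefore applies.

Given all window counts and $A_i^*=1$, the $L$ auxiliary samples are independent. Each is distributed as in Lemma~\ref{lem_bias}, conditionally on $E_k$, with $k=k_i$, $x'=x_l$ and $b=2h$. So $\Delta_{ij}$ has conditional variance at most $C/(Lk_i)$. Its conditional mean is
\[
\frac1L\sum_l\sigma(x_l)\,c_{ij}+2\mu_2\sigma''(x)h^2q_{ij}+h^2R_{ij}'=\sigma_nc_{ij}+h^2R_{ij}'',
\]
where $\sigma_n=L^{-1}\sum_l\sigma(x_l)+2\mu_2\sigma''(x)h^2\to\sigma(x)$. The remainders are bounded and tend to zero as $n,k_i\to\infty$. The factor $\sigma_n$ is the same for all $i$ and $j$. Consequently, for deterministic $|u_{ij}|\le C\pi_i$,
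\begin{equation}\label{eq_anchor}
\sum A_i^*u_{ij}(\Delta_{ij}-\sigma_nc_{ij})=o_p(h^2)+O_p\big((Lnh)^{-1/2}\big)=o_p(\zeta_n).
\end{equation}
Write $\wh{\B\omega}=\cW(\B A^*,\B\Delta)$ as $\wh\omega_{ij}=A_i^*(\alpha_1\omega^0_{ij}+\alpha_2v^0_{ij})$. By \eqref{eq_lln} and \eqref{eq_anchor}, the coefficients satisfy the same relations as in the proof of Theorem~\ref{thm_main}. Hence \eqref{eq_final} holds for $\wh{\B\omega}$. Finally, $\wh{\B\omega}^\top\B\Delta=0$ and \eqref{eq_anchor} give $\wh{\B\omega}^\top\B c=o_p(\zeta_n)$. This proves \eqref{eq_rep}, and \eqref{eq_clt} follows as before.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_opt}}

\begin{proof}
Let $\B q_1$ be the common vector of quantiles, and put $\B e_i=A_i^*\{\wh{\B m}_i-m(x)\B1-\sigma(x)\B q_1\}$. Lemmas~\ref{lem_pair}(b) and~\ref{lem_bias} give
\[
|\B e_i-G_i\B\xi_i|\le C\{(1+k_i)^{-1}+h^2\}.
\]
Since $N_i\to\infty$ and $N_ih^4=O(1/M)$, \eqref{eq_l2} yields $M^{-1}\sum_iN_i\E|\B e_i-\B\phi_i|^2\to0$. The vectors $N_i^{1/2}\B\phi_i$ are independent and centered, with covariances tending to $a(x)\cR$ and bounded fourth moments. Hence
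\[
\frac1M\sum_iN_i\B e_i\B e_i^\top\overset p\to a(x)\cR,\qquad
\sqrt{nh/M}\sum_i\pi_i\B e_i\overset p\to0 .
\]
Since $\sum_iA_i^*\pi_i\overset p\to1$, these limits give $\wh\cR\overset p\to a(x)\cR$. By \eqref{eq_lln} and \eqref{eq_anchor}, $\bar{\B\Delta}\overset p\to\sigma(x)\B q_1$, which is not proportional to $\B1$. So $\wh w\overset p\to w^*$, the minimizer of $w^\top\cR w$ subject to $w^\top\B1=1$ and $w^\top\B q_1=0$.

Apply \eqref{eq_agg} and \eqref{eq_anchor} to the $J$ arrays $u_{ij}=\pi_iI(j=j')$, and combine them with coefficients $\wh w_{j'}/\sum_iA_i^*\pi_i$. This gives \eqref{eq_rep} for $\wh w^\top\bar{\B m}$, with $\omega_{ij}=\pi_iw_j^*$. For these weights,
\[
B(\B\omega)=\tfrac12\mu_2m''(x)h^2,\qquad\Sigma(\B\omega)=a(x)w^{*\top}\cR w^*/(nh).
\]
For any weights, convexity gives $\sum_i\B\omega_i^\top\cR\B\omega_i/\pi_i\ge(\sum_i\B\omega_i)^\top\cR(\sum_i\B\omega_i)$. So the displayed variance equals $\Sigma^*$. The central limit theorem for $\B\omega^\top\B\phi$ and Slutsky's lemma complete the proof.
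\end{proof}

\end{document}
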